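# Global Convergence of the EM Algorithm for a Semiparametric Two-component Mixture Model with a Log-concave Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EM algorithm for a mixture of a known null density and an unknown log-concave density. The likelihood is non-concave and unbounded, and the EM map has a continuum of spurious fixed points. We prove that for a uniform null the population algorithm nevertheless converges to the true density from every start that covers the support of the signal. The same holds for every log-convex null with Lipschitz logarithm on a bounded interval. It also holds for every log-convex null with finite mean if the start fits better than the null alone. In each case the sample iterates do not degenerate and are strongly consistent, uniformly over all late iterations. By contrast, global convergence fails for the normal null, and for every smooth log-concave null that is not log-affine. The main tool is a comparison principle for the log-concave projection.

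## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from
$$g(x)=(1-p)f_0(x)+pf(x),\tag{1.1}$$
where $f_0$ is known and both $p$ and $f$ are to be estimated. In multiple testing, $f_0$ is the null density of a test statistic or $p$-value, and $pf/g$ is the posterior probability that a hypothesis is non-null. Bordes et al. (2006) studied (1.1) for symmetric $f$. Patra and Sen (2016) left $f$ unrestricted and estimated the smallest admissible $p$. Shen et al. (2018) gave an iterative algorithm for a smoothed likelihood, which needs a bandwidth.

Zhou and Yao (2019) took $f$ to be log-concave and fitted the model by an EM algorithm with no tuning parameter, of the type used by Chang and Walther (2007) and Cule et al. (2010). The output of this algorithm performed very well in their simulations. Their consistency theorem, however, concerns global maximizers over a restricted class of densities, as does that of Hu et al. (2016) for general log-concave mixtures. The likelihood on which the algorithm works is unbounded, since $f$ can concentrate at one observation. Cule et al. (2010) point out that log-concave EM may stop at a poor solution or degenerate. The consistency of the estimator actually computed has therefore remained open.

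Global convergence of EM is classical when the likelihood is concave in the parameter (Csiszár and Tusnády, 1984). In non-concave problems it has been proved for parametric models. Xu et al. (2016) and Daskalakis et al. (2017) treated two Gaussians. Qian et al. (2019) treated a least squares variant for the location of two log-concave components of known shape. Recently Balanov and Bendory (2026) treated univariate Gaussian mixtures with known common variance and free weights. We know of no such theorem for a non-concave likelihood in which a component density is estimated nonparametrically.

This paper proves one for the unmodified algorithm of Zhou and Yao. The deciding property is log-convexity of $f_0$, which holds for the uniform null of a $p$-value and the exponential null of its negative logarithm. No smoothness, separation or minimal strength of the signal is assumed. We pass from the population to the sample in the spirit of Balakrishnan et al. (2017), but without a contraction. Like Balanov and Bendory, we examine fixed points through sign changes. The main difficulty is to show that the iterates avoid the spurious fixed points that do exist.

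Section 2 describes the identified set. Section 3 gives the algorithm and the main theorems, and Section 4 discusses what remains open. The proofs are in the Appendix (Section 5).

## 2. Identifiability

Throughout, $f_0$ is positive and continuous on an open interval $I$, and all densities are supported in $I$. Except in Theorem 3.3 we assume:

**(A)** $\log f_0$ is convex on $I$ and $\int|x|f_0<\infty$. Moreover $0<p<1$, $f$ is log-concave, and $f\ne f_0$.

In population statements a log-concave function is set to zero at the endpoints of its support, so that it is positive on an open interval. Put
$$R=g/f_0,\qquad a_*=\inf_I R\in[1-p,1),\qquad S_*=\{R>a_*\}\subseteq\{f>0\}.$$

**Proposition 2.1.** *Assume (A).*

*(i) If $u$ is log-concave and $b>0$, then $u/f_0$, $(u-bf_0)_+$ and $u/(bf_0+u)$ are log-concave on $I$. In particular $R-a_*$ is log-concave, and each set $\{R>b\}$ is an open interval.*

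*(ii) The numbers $a\ge0$ for which $g-af_0$ is nonnegative and log-concave form a closed interval with right endpoint $a_*$.*

*(iii) The pair $(p,f)$ is identifiable if $f(x)/f_0(x)=o(|x-x_0|)$ as $x\to x_0$, for some real $x_0$ in the closure of $I$.*

**Example 2.1.** Condition (iii) holds whenever $f$ vanishes on a subinterval of $I$. It holds in Models 2 and 3 of Zhou and Yao (2019): a uniform null with a Beta$(1,5)$ signal, and an exponential null with a shifted exponential signal.

**Remark 2.1.** The weaker condition $f/f_0\to0$ in their Proposition 2.1 makes $p$ minimal, but not necessarily unique. For $f_0=1$ and $f(x)=2(1-x)$ on $(0,1)$, the mixture $g$ is itself log-concave. Our theorems do not require identifiability.

## 3. Maximum Likelihood Estimation by EM

### 3.1 Algorithm

We merge the proportion and the density into one parameter. Let $\mathcal U$ be the set of log-concave functions $u$ on $I$ with $\int u\le1$, including $u=0$, with the $L^1$ metric. Write
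$$a(u)=1-\int u,\qquad h_u=a(u)f_0+u,\qquad w_u=u/h_u,\qquad L(u,P)=\int\log(h_u/f_0)\,dP.$$
Let $Q$ be the law with density $g$, and $Q_n$ the empirical distribution. Put
$$K(u)=\int g\log(g/h_u)=K(0)-L(u,Q),\qquad \mathcal U_*=\{u\in\mathcal U:h_u=g\}.$$
The set $\mathcal U_*$ is compact by Proposition 2.1.

Let $\mu$ be a finite measure with finite first moment that is not concentrated at a point. Its *log-concave projection* $\Pi\mu$ is the maximizer of $\int\log v\,d\mu-\int v\,dx$ over log-concave $v$. Given $u_k=p^{(k)}f^{(k)}$, one iteration is:

**E step.** Compute $w_k=w_{u_k}$.

**M step.** Set $u_{k+1}=T(u_k,P):=\Pi(w_kP)$.

Thus $p^{(k+1)}=\int w_k\,dP$, and $f^{(k+1)}$ is the weighted log-concave maximum likelihood estimator. For $P=Q_n$, with the usual upper semicontinuous versions, this is the algorithm of Zhou and Yao. It does not decrease $L(\cdot,Q_n)$ (their Proposition 3.1), and we denote its iterates by $\hat u_{n,k}$.

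For $P=Q$ we obtain the population algorithm. We write $Tu=T(u,Q)$, $a_k=a(u_k)$ and $h_k=h_{u_k}$. A start $u_0\in\mathcal U$ is *admissible* if $0<\int u_0<1$ and $u_0>0$ on $S_*$. Every $0<p^{(0)}<1$ and every log-concave $f^{(0)}$ that is positive on $I$ give an admissible start.

### 3.2 Theoretical Properties

We first describe the fixed points.

**Proposition 3.1.** *Assume (A). Let $u\in\mathcal U\setminus\mathcal U_*$ be nonzero, with $h_u>0$ on $I$ and $Tu=u$. Put $a=a(u)$. Then one of the following holds.*

*(a) $a=0$, $u=\Pi g$ and $\int gf_0/u>1$.*

*(b) $a>a_*$ and $u=(g-af_0)1_S$, where $S$ is an open interval strictly contained in $\{R>a\}$.*

**Remark 3.1.** Fixed points of type (b) are abundant. Every nonempty open interval $S$ strictly contained in $\{R>1\}$ gives one, with $a=Q(I\setminus S)/\int_{I\setminus S}f_0$.

**Theorem 3.1 (global convergence).** *Assume (A), let $u_0$ be admissible, and suppose that one of the following holds:*

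*(B1) $I$ is bounded and $\log f_0$ is Lipschitz;*

*(B2) $L(u_0,Q)>0$.*

*Then the population iterates satisfy $K(u_k)\to0$. Consequently $\|h_k-g\|_1\to0$ and $\operatorname{dist}(u_k,\mathcal U_*)\to0$.*

The support condition in the definition of admissibility is necessary. Indeed $\{u_k>0\}$ never changes, and $h_k\to g$ forces $\limsup a_k\le a_*$. So for the uniform null, Theorem 3.1 determines exactly the starts with $0<p^{(0)}<1$ from which EM succeeds.

**Theorem 3.2 (consistency of the computed estimator).** *Under the assumptions of Theorem 3.1, suppose that the possibly data-dependent starts satisfy $\hat u_{n,0}\to u_0$ almost surely. Then, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{k\ge0}\|\hat u_{n,k}\|_\infty<\infty,$$
*and for every sequence $k_n\to\infty$,*
$$\sup_{k\ge k_n}\|h_{\hat u_{n,k}}-g\|_1\to0,\qquad \sup_{k\ge k_n}\operatorname{dist}(\hat u_{n,k},\mathcal U_*)\to0.$$
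*If $(p,f)$ is identifiable, then also*
$$\sup_{k\ge k_n}\Big\{|\hat p_{n}^{(k)}-p|+\|\hat f_{n}^{(k)}-f\|_1+\frac1n\sum_{i=1}^n\Big|w_{\hat u_{n,k}}(X_i)-\frac{pf(X_i)}{g(X_i)}\Big|\Big\}\to0.$$

There is no upper limit on $k$. One run of the algorithm suffices, and neither a penalty nor early stopping is needed.

**Example 3.1.** Start from any $p^{(0)}\in(0,1)$ and the log-concave maximum likelihood estimator $\Pi Q_n$ of the whole sample. Theorem 3.2 applies if $f_0$ is uniform or exponential.

*Proof.* We use facts (F3) and (F4) of Section 5.1. The start converges to the admissible $u_0=p^{(0)}\Pi g$. The uniform null satisfies (B1). For the exponential null, $\{g>f_0\}$ is an interval, so $\Pi g\neq f_0$ by (F4). As $f_0$ is log-concave, $L(\Pi g,Q)>0$. Concavity of the logarithm then gives (B2). ∎

The assumption on the null cannot be dropped.

**Theorem 3.3 (failure for curved log-concave nulls).** *Let $\log f_0$ be concave, twice continuously differentiable and not affine on $I$. Then there are an identifiable pair $(p,f)$ and a nonempty open set of starts from which the population iterates satisfy $\inf_k\|h_k-g\|_1>0$. This set contains $p^{(0)}\Pi g$ for all $p^{(0)}<1$ close enough to one.*

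For $f_0=N(0,1)$ one may take $f$ half-normal and $p$ small. Among smooth log-concave nulls on a bounded interval, EM thus converges globally for every signal if and only if $\log f_0$ is affine.

## 4. Discussion

For log-convex nulls, the estimator returned by EM is consistent although the likelihood has no global maximizer. The algorithm avoids its spurious fixed points because the edge of the fitted component keeps advancing while there is unexplained signal beyond it. For curved log-concave nulls the unknown component can absorb the null. The scale on which test statistics are modelled therefore matters.

We have not obtained rates, in either $n$ or $k$, and the comparison principle is univariate. When (B1) and (B2) both fail, our proof leaves only one alternative to convergence, namely $p^{(k)}\to0$. We do not know whether this can happen.

## 5. Appendix

### 5.1 Preliminary results

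We use four standard facts.

**(F1)** If a log-concave density $\varphi$ has distribution function $F$, then $F$ and $1-F$ are log-concave. It follows that
$$\varphi\ge\|\varphi\|_\infty\min(F,1-F).$$
Hence the interquartile range $\sigma$ satisfies $\frac12\le\sigma\|\varphi\|_\infty\le2$. Integrating against $dF$ also gives $\int\varphi^2\ge\|\varphi\|_\infty/4$ and $\int\varphi\log\varphi\ge\log\|\varphi\|_\infty-2$. Finally, a positive log-concave variable $Z$ has $P(Z>s+t)\le P(Z>s)P(Z>t)$, so $EZ^2\le2(EZ)^2$.

**(F2)** If log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds almost everywhere and in $L^1$ (Cule and Samworth, 2010, Proposition 2). By concavity it is locally uniform away from the endpoints of the limiting support. Together with (F1), applied to the quartiles, this shows that each nonzero $u\in\mathcal U$ has a compact neighbourhood on which $\|\cdot\|_\infty$ is bounded.

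**(F3)** (Dümbgen et al., 2011, Theorems 2.2 and 2.15 and Remark 2.3.) The function $v=\Pi\mu$ has the same mass and mean as $\mu$. It is positive on the interior of the convex support of $\mu$ and zero outside that support. Also $\int v\log v=\int\log v\,d\mu$, and $\int\chi v\le\int\chi\,d\mu$ for convex $\chi$. If $\mu_j\to\mu$ weakly, with convergence of the first absolute moments, then $\Pi\mu_j\to\Pi\mu$ in $L^1$ and $\int\log(\Pi\mu_j)\,d\mu_j\to\int\log v\,d\mu$.

**(F4)** Let $\mu$ be a function that is positive exactly on an open interval $S$, and put $v=\Pi\mu$ and
$$H(x)=\int(x-y)_+\{\mu(y)-v(y)\}\,dy.$$
Then $H\ge0$, and $\log v$ is affine on every component of $\{H>0\}$ (Dümbgen et al., 2011, Theorem 2.7). We call these components *cells*. Both $H$ and $H'$ vanish at the ends of a cell, and $\mu=v$ almost everywhere outside the cells. Writing a convex $\chi$ as a mixture of hinge functions gives, when $\chi v$ is integrable,
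$$\int_S\chi(\mu-v)=\int_S H\,d\chi'.\tag{5.1}$$
*Within a cell, $\{\mu>v\}$ is neither empty nor an interval.* Otherwise $H'$ would change sign at most once there, from negative to positive, giving $H\le0$.

The next lemma is the main tool. For an integrable function $z$, write $\bar z(x)=\int_x^\infty z$.

**Lemma 5.1 (comparison principle).** *In the setting of (F4), let $c_0$ be a zero of $H$ in $S$ or the left endpoint of $S$. Let $z$ be log-concave on $S_0=S\cap(c_0,\infty)$ and zero elsewhere. If $z/\mu$ is nonincreasing on $S_0$ and $\bar z(c_0)\le\bar\mu(c_0)$, then $\bar v(x)\ge\bar z(x)$ for all $x\ge c_0$.*

*Proof.* The ratio $\bar z/\bar\mu$ is nonincreasing, so $\bar z\le\bar\mu$ on $S_0$. At zeros of $H$ we have $\bar v=\bar\mu\ge\bar z$.

Suppose that $\bar v-\bar z$ is negative somewhere in a cell $(c,d)\subseteq S_0$. On this cell $z/v$ is log-concave, so $\{z>v\}$ is an interval. It is nonempty because $\bar v-\bar z$ has derivative $z-v$ and is nonnegative at $c$ and $d$. The minimum of $\bar v-\bar z$ is attained at the left endpoint $y$ of that interval. Thus $\bar v(y)<\bar z(y)$ and $y>c$.

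On $(c,y)$ the function $z/v$ is positive and nondecreasing. Hence $\mu/v=(\mu/z)(z/v)$ is nondecreasing there. If it were below one at some $y'\in(c,y)$, then $\mu<v$ on $(c,y')$ and $H(y')<0$, which is impossible. So $\mu\ge v$ on $(c,y)$. Since $\bar v(c)=\bar\mu(c)$, we get $\bar v(y)\ge\bar\mu(y)\ge\bar z(y)$, a contradiction. ∎

**Lemma 5.2.** *Assume (A).*

*(i) $K$ is lower semicontinuous, and it is finite and continuous on $\{a(u)>0\}$.*

*(ii) If $0<a(u)<1$, then $K(u)-K(Tu)\ge\frac12\|Tu-u\|_1^2$.*

*(iii) Let probability measures $P_j$ on $I$ converge to $Q$ weakly, with their first absolute moments. Let $u_j\to u\ne0$ with $a(u_j)>0$. If $h_u>0$ on $I$, then $T(u_j,P_j)\to Tu$.*

*(iv) For $P_j$ and $u_j$ as in (iii), $\limsup L(u_j,P_j)\le L(u,Q)$, with convergence if $a(u)>0$.*

*Parts (i)–(iii) hold without log-convexity if $R$ is bounded and $g$ has a finite mean.*

*Proof.* Since $\log f_0$ has an affine minorant, $\log(h_u/f_0)\le C(1+|x|)$, where $C$ depends only on a bound for $\|u\|_\infty$. In particular $K(0)<\infty$. Part (i) follows from Fatou's lemma and dominated convergence, using
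$$g\log a(u)\le g\log(h_u/f_0)\le g\log R+h_u-g.$$

For (ii), put $u'=Tu$, $a=a(u)$ and $a'=a(u')=\int(1-w_u)g$. Jensen's inequality and then (F3) give
$$K(u)-K(u')\ge a'\log\frac{a'}a+\int w_ug\log\frac{u'}u\ \ge\ a'\log\frac{a'}a+\int u'\log\frac{u'}u.$$
Now apply Pinsker's inequality.

By (F2), for almost every $x$ we have $u_j(x_j)\to u(x)$ whenever $x_j\to x$. Represent $P_j$ and $Q$ by variables converging almost surely and in $L^1$. Then $w_{u_j}P_j\to w_uQ$ weakly with first moments, and (F3) gives (iii). Fatou's lemma and dominated convergence give (iv). ∎

### 5.2 Proofs of the propositions

**Proof of Proposition 2.1.** On $\{u>0\}$ the function $f_0/u$ is log-convex, hence convex. So $1-bf_0/u$ is concave and $1+bf_0/u$ is log-convex. This proves (i), and (ii) follows because log-concavity is closed under limits.

In (iii) we have $a_*=1-p$. Suppose that $g-(a_*-\delta)f_0$ is log-concave for some $\delta>0$. By (i), $\log\{1+pf/(\delta f_0)\}$ is concave on $I$. It is also nonnegative and $o(|x-x_0|)$, so it vanishes identically, which is impossible. ∎

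**Proof of Proposition 3.1.** Put $h=h_u$, $\mu=w_ug$ and $S=\{u>0\}$. Then $\Pi\mu=u$ and $\mu-u=w_u(g-h)$.

Suppose $a\ge a_*$. On a cell, $\mu>u$ exactly where the log-concave function $(g-af_0)_+/u$ exceeds one. By (F4) there are no cells. So $g=h$ on $S$, that is, $u=(g-af_0)1_S$ with $S\subseteq\{R>a\}$. If $a=a_*$ then $h\le g$, and if $S=\{R>a\}$ then $h\ge g$. Either would force $h=g$. Hence (b) holds.

Suppose $a<a_*$. The function $\chi=f_0/u$ is log-convex on $S$, and (5.1) gives
$$\int\frac{gf_0}h-1=\int_SH\,d\chi'+\int_{I\setminus S}\Big(\frac Ra-1\Big)f_0\ \ge0,$$
where $S=I$ if $a=0$. If equality held, then $S=I$ and $\chi$ would be affine on each cell. A positive, affine, log-convex function is constant. So on a cell $\{\mu>u\}=\{R>a+1/\chi\}$ would be an interval. There would then be no cells, and $h=g$. Therefore $\int gf_0/h>1$. A fixed point satisfies $a=a\int gf_0/h$, so $a=0$ and (a) holds. ∎

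### 5.3 Proof of Theorem 3.1

All iterates have $0<a_k<1$ and are positive on $S_*$. By Lemma 5.2, $K(u_k)$ decreases to some $K_\infty$ and $\|u_{k+1}-u_k\|_1\to0$. We assume $K_\infty>0$ and derive a contradiction.

**Step 1: the limit set.** Every subsequence of $(w_k)$ has a weak-$*$ limit point in $L^\infty$. By (F3), the sequence $(u_k)$ is therefore precompact. Its set $\Omega$ of limit points is compact and connected. Each $u\in\Omega$ has $K(u)<\infty$, so $h_u>0$ on $I$. By Lemma 5.2(iii), every nonzero $u\in\Omega$ is a fixed point.

We check that $\Omega\cap\mathcal U_*=\emptyset$. If $u\in\Omega$ and $a(u)>0$, then $K(u)=K_\infty>0$. The other possibility is that $g$ is log-concave and $u_k\to g$ along a subsequence. Then $w_k\to1$ almost everywhere, and the log-sum inequality gives
$$K(u_{k+1})\le\int w_kg\log\frac{g}{u_{k+1}}+\int(1-w_k)g\,(\log R)_+-a_{k+1}\log a_{k+1}.$$
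The right side tends to zero by (F3) and dominated convergence, contrary to $K_\infty>0$.

Suppose $\Omega$ contains the point of type (a). All its other points have $a(u)>a_*$, so connectedness gives $\Omega=\{\Pi g\}$ and $a_k\to0$. But by Fatou's lemma $\liminf a_{k+1}/a_k=\liminf\int gf_0/h_k>1$, a contradiction.

So $K$ is constant on $\Omega$. For $u$ of type (b), we have $g=h_u$ on $S$. Off $S$, the ratio $h_u/f_0$ is constant and $g,h_u$ have equal mass. Therefore
$$L(u,Q)=\int h_u\log(h_u/f_0)>0=L(0,Q).$$
It follows that either all points of $\Omega$ are of type (b), or $\Omega=\{0\}$.

**Step 2: limit points of type (b) are impossible.** Choose $u^\circ\in\Omega$ maximizing $a(\cdot)$, and put $a^\circ=a(u^\circ)$. The interval $\{u^\circ>0\}$ is strictly contained in $\{R>a^\circ\}$. After a reflection if necessary, its right endpoint $d^\circ$ lies in $\{R>a^\circ\}$.

Choose $\eta,\Lambda>0$ and $\rho>1$ such that, with $b=d^\circ-2\eta$ and $B=[b,d^\circ+2\eta]$:

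- $B\subset\{R>a^\circ\}$ and $u^\circ(b)>0$;
- $\log g$ is $\Lambda$-Lipschitz on $B$;
- $e^{-8\Lambda\eta}R\ge\rho^2a^\circ$ on $B$.

Then choose $\epsilon>0$ with $\epsilon<\min_B(g-a^\circ f_0)$ and $a^\circ+\epsilon/\min_Bf_0<\rho a^\circ$. Every $u\in\Omega$ exceeds $\epsilon$ on $B\cap\{u>0\}$. Define
$$\Phi(u,x)=\int_x^\infty\min(u,\epsilon).$$

*Claim.* Suppose $u_k\to u\in\Omega$ along a subsequence, with $\{u>0\}=(c,d)$. Let $x,d\in[d^\circ-\eta,d^\circ]$ and $c<x$. Then $\Phi(u_{k+1},x)>\Phi(u_k,x)$ for all large $k$ in the subsequence.

To prove this, note that $u_{k+1}\to u$ as well. Let $y_k$ be the smallest $y\ge x$ with $u_{k+1}(y)\le\epsilon$. By (F2) and unimodality, $y_k\to\max(x,d)$, and for large $k$ we have $u_{k+1}\le\epsilon$ on $[y_k,\infty)$.

For large $k$, the function $H$ associated with $\mu=w_kg$ has a zero $c_k\in[b,y_k]$. If not, $\log u_{k+1}$ is affine on $[b,y_k]$ along a further subsequence. These affine functions converge, because they converge on a subinterval of $(c,d)$. That forces $x\le d$ and $u_{k+1}(y_k)\to u(d-)>\epsilon$, which is false.

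Now put
$$z(y)=w_k(y)\,g(b)\,e^{-\Lambda(y-b)}1_B(y).$$
This function is log-concave by Proposition 2.1(i). To the right of $b$, the ratio $z/\mu$ is nonincreasing and at most one. Since $\limsup a_k=a^\circ$, for large $k$ we have on $B$
$$z\ \ge\ e^{-8\Lambda\eta}\frac{Ru_k}{a_k+u_k/f_0}\ \ge\ \rho\min(u_k,\epsilon).$$
Apply Lemma 5.1 to the restriction of $z$ to $(c_k,\infty)$. It gives $\Phi(u_{k+1},x)\ge\epsilon(y_k-x)+\bar z(y_k)$, and so
$$\Phi(u_{k+1},x)-\Phi(u_k,x)\ \ge\ (\rho-1)\int_{d^\circ+\eta}^{d^\circ+2\eta}u_k-\int_{d^\circ+2\eta}^\infty u_k .$$
Here we used that eventually $y_k\le d^\circ+\eta$ and $u_k\le\epsilon$ beyond $d^\circ+\eta$. The first integral is positive. The second is of smaller order, because the slope of $\log u_k$ at $d^\circ+\eta$ tends to $-\infty$. This proves the claim.

We use the claim twice. First let $x=d^\circ-\eta$, and fix $\beta>0$ smaller than both $\epsilon\eta$ and $\min_{u\in\Omega}\int\min(u,\epsilon)$. Since $\Phi(u^\circ,x)=\epsilon\eta$, we have $\Phi(u_k,x)>\beta$ infinitely often. Suppose that also $\Phi(u_k,x)<\beta$ infinitely often. Then along a subsequence
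$$\Phi(u_k,x)\ge\beta>\Phi(u_{k+1},x),\qquad u_k\to u\in\Omega.$$
The limit has $\Phi(u,x)=\beta$, so its support $(c,d)$ satisfies $c<x<d<d^\circ$. This contradicts the claim. Hence every $u\in\Omega$ has right endpoint $d>d^\circ-\eta$.

Next let $x=d^\circ$. The sequence $\Phi(u_k,x)$ is positive with lower limit zero. So along a subsequence $\Phi(u_{k+1},x)<\Phi(u_k,x)$, $\Phi(u_{k+1},x)\to0$ and $u_k\to u\in\Omega$. This limit has $d^\circ-\eta<d\le d^\circ$, and the claim is contradicted again.

We conclude that $u_k\to0$. Then $L(u_k,Q)$ increases to zero, which is impossible under (B2). For the rest of the proof we assume (B1).

**Step 3: a monotone quantity for a vanishing component.** Because $L(u_k,Q)\le0$, Jensen's inequality gives $a_{k+1}/a_k=\int gf_0/h_k\ge1$. So the odds $o_k=p^{(k)}/a_k$ decrease to zero. For $k\ge1$ put
$$f_k=f^{(k)},\qquad s_k=o_kf_k/f_0,\qquad \nu_k=\|s_k\|_\infty,\qquad D_k=\int f_{k+1}\log\frac{f_{k+1}}{f_k},$$
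$$\Gamma_k=\frac1{o_k}\int g\log(1+s_k),\qquad \kappa_k=\int\frac{Rf_k}{1+s_k}=\frac{p^{(k+1)}}{o_k},\qquad N_k=\Gamma_k-\kappa_k.$$
Let $\sigma_k$ be the interquartile range of $f_k$. Constants below do not depend on $k$.

Under (B1), $f_0$ and $g$ are bounded above and away from zero. For $\mu=w_kg$, (F3) gives
$$\int u_{k+1}\log u_{k+1}\le\int\mu\log\mu\le p^{(k+1)}\log\|g\|_\infty.$$
By (F1), $\|u_{k+1}\|_\infty\le e^2\|g\|_\infty$. Hence $\nu_k$ is bounded and $\kappa_k\asymp1$. Since $\log(1+s)-s/(1+s)\asymp s^2$ for bounded $s\ge0$, (F1) also gives
$$N_k\asymp o_k\int f_k^2\asymp\nu_k\asymp o_k/\sigma_k.$$

From $L(u_k,Q)=o_k\Gamma_k-\log(1+o_k)\le0$ we get $\Gamma_k\le1$. As in Lemma 5.2(ii),
$$\int g\log(1+o_kf_{k+1}/f_0)\ge o_k\Gamma_k+p^{(k+1)}D_k.$$
The map $o\mapsto\int g\log(1+of_{k+1}/f_0)$ is concave, with derivative $\kappa_{k+1}$ at $o_{k+1}$. So the left side is at most $o_{k+1}\Gamma_{k+1}+(o_k-o_{k+1})\kappa_{k+1}$. Combining the two bounds yields
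$$\Gamma_{k+1}-\Gamma_k\ \ge\ \kappa_kD_k+(1-o_{k+1}/o_k)N_{k+1}.\tag{5.2}$$

Thus $\Gamma_k$ increases to some $\Gamma\le1$, and $\sum D_k<\infty$. In particular $\|f_{k+1}-f_k\|_1\to0$. By (F1) the quartiles then move by $o(\sigma_k)$ in one step, so $\sigma_{k+1}/\sigma_k\to1$. Since $o_{k+1}/o_k=\kappa_k/a_{k+1}\asymp1$, we have $N_{k+1}\asymp N_k$. Also
$$1-o_{k+1}/o_k\ge a_{k+1}-\kappa_k\ge N_k-p^{(k+1)}.$$
Summing (5.2) gives
$$\sum_kN_k\big(N_k-p^{(k+1)}\big)_+<\infty.\tag{5.3}$$
Therefore $N_k\to0$, $\nu_k\to0$ and $\kappa_k\to\Gamma$.

We next show that $R$ is nearly constant under $f_k$. For $0<\epsilon<1$, the set $\{R\le(1-\epsilon)\kappa_k\}$ consists of at most two end intervals of $I$. Suppose the left one ends at $y$ and has $f_k$-probability $\pi>0$. Put $\chi(t)=(y-t)_+$. Since $f_{k+1}$ is the projection of $Rf_k/\{\kappa_k(1+s_k)\}$, (F3) gives $\int\chi f_{k+1}\le(1-\epsilon)\int\chi f_k$. By the Cauchy–Schwarz inequality and (F1),
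$$\epsilon\int\chi f_k\le2\Big(\int\chi^2f_k\Big)^{1/2}\big\|\sqrt{f_k}-\sqrt{f_{k+1}}\big\|_2\le\sqrt{8D_k/\pi}\int\chi f_k.$$
So $\pi\le8D_k/\epsilon^2$, and the same bound holds on the right. Integrating over $\epsilon$ gives $\int(\kappa_k-R)_+f_k\le8\sqrt{D_k}$. As $0\le\int Rf_k-\kappa_k\le C\nu_k$, we obtain
$$\int|R-\kappa_k|f_k\le C\big(\nu_k+\sqrt{D_k}\big)\to0.\tag{5.4}$$
In particular $\Gamma\ge a_*$.

**Step 4: the component cannot vanish.** Fix $\delta>0$ such that $J=\{R>1+\delta\}$ is nonempty. By (5.4), $\int_Jf_k\to0$. By (F1), the smaller of the masses of $f_k$ on the two sides of $J$ is at most $C\int_Jf_k$. These masses change by $o(1)$ in one step, so the smaller one is eventually always on the same side. After a reflection, we may assume it is on the right.

Put $x=\inf J$ and $\lambda_k=-\log\bar f_k(x)$. Then $\lambda_k$ is finite because $J\subseteq S_*$, and $\lambda_k\to\infty$. We claim that
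$$\sum\nu_k^2<\infty,\qquad\sum\lambda_k^{-2}<\infty.\tag{5.5}$$

*Case $\Gamma=a_*$.* Here $o_{k+1}/o_k\to a_*<1$, so $\nu_k\asymp o_k/\sigma_k$ decays geometrically. Since $\kappa_k\le\Gamma_k\le a_*$,
$$\bar f_k(x)\le C\int_Jf_k\le C\int(R-a_*)f_k\le C\nu_k$$
for large $k$. So $\lambda_k$ grows at least linearly, and (5.5) holds.

*Case $\Gamma>a_*$.* By (5.4), the interval $A=\{y<x:R(y)>(a_*+\Gamma)/2\}$ has $f_k$-probability tending to one. The log-concave function $R-a_*$ is bounded away from zero on $A$, and at a point of $J$ it exceeds its supremum over $A$. Hence $R'\ge c>0$ on $A$. Moreover $R$ is continuous at $x$, with $R(x)=1+\delta$.

Let $q_k<q_k'$ be the quartiles of $f_k$. For large $k$ they lie in $A$, and
$$c\sigma_k\le R(q_k')-R(q_k)\le5\int|R-\kappa_k|f_k\le C\big(\nu_k+\sqrt{D_k}\big).$$
Thus $\sigma_k\to0$, and so $p^{(k+1)}\le o_k=o(N_k)$. Now (5.3) gives $\sum\nu_k^2<\infty$, and hence $\sum\sigma_k^2<\infty$. By (5.4), $\limsup R(q_k')\le\Gamma\le1$, so $x-q_k'$ stays bounded away from zero. Log-concavity of $\bar f_k$ gives $\lambda_k\ge(x-q_k')(\log3)/\sigma_k$. This proves (5.5).

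Finally we bound $\lambda_k$ from above. Fix $\eta>0$ with $x+\eta\in J$. As $R-a_*$ is log-concave, there is $\Lambda\ge0$ such that $R(y)e^{\Lambda(y-x)_+}$ is nondecreasing for $y<x+\eta$. Let $M$ be the Lipschitz constant of $\log f_0$. For $k$ so large that $\nu_k\le1$, put $W=f_k/(1+s_k)$ and
$$E(y)=\exp\big\{-\nu_k(\log f_0(y)+My)-\Lambda(y-x)_+\big\}\,1\{y<x+\eta\}.$$

The product $WE$ is log-concave. Indeed, up to a constant,
$$\log W-\nu_k\log f_0=(1-\nu_k)\log f_k+\{\nu_k\log s_k-\log(1+s_k)\}.$$
On the range of $s_k$, the term in braces is a concave nondecreasing function of the concave function $\log s_k$.

The ratio $E/R$ is nonincreasing, and $w_kg$ is proportional to $RW$. Apply Lemma 5.1 to the multiple of $WE$ that has the same mass as $w_kg$. Since $e^{-\Lambda t}1\{t<\eta\}\ge1-Ct$ for $t\ge0$, we get
$$\bar f_{k+1}(x)\ \ge\ \frac{\int_x^\infty WE}{\int WE}\ \ge\ e^{-C\nu_k}\int_x^\infty\{1-C(y-x)\}f_k(y)\,dy.$$
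Log-concavity gives $\bar f_k(y)\le\bar f_k(x)e^{-\lambda_k(y-x)/|I|}$ for $y>x$. So the last integral is at least $\bar f_k(x)(1-C/\lambda_k)$. For large $k$ it follows that
$$\lambda_{k+1}\le\lambda_k+C\nu_k+C/\lambda_k.$$
By (5.5) and the Cauchy–Schwarz inequality, $\lambda_k=O(\sqrt k)$. Then $\sum\lambda_k^{-2}=\infty$, contradicting (5.5).

Hence $K_\infty=0$. Pinsker's inequality gives $h_k\to g$, and precompactness gives $\operatorname{dist}(u_k,\mathcal U_*)\to0$. ∎

### 5.4 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** We work on the almost sure event that $\hat u_{n,0}\to u_0$ and $Q_n\to Q$ weakly with first absolute moments. For large $n$, at least two observations have positive weight. They keep positive weight, so all iterates are well defined, and $a(\hat u_{n,k})>0$. Lemma 5.2 and induction give, for each fixed $k$,
$$\hat u_{n,k}\to u_k,\qquad L(\hat u_{n,k},Q_n)\to L(u_k,Q).\tag{5.6}$$

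Let $\mathcal N=\{u:\operatorname{dist}(u,\mathcal U_*)\le\epsilon\}$. For small $\epsilon$ this set is compact and does not contain $0$, by (F2). Put $L_*=K(0)$. We claim that there is $\delta>0$ such that, for all large $n$,
$$u\in\mathcal N,\quad a(u)>0,\quad L(u,Q_n)\ge L_*-\delta\quad\Longrightarrow\quad T(u,Q_n)\in\mathcal N.\tag{5.7}$$
Otherwise there are $n_j\to\infty$ and $v_j\to v$ in $\mathcal N$ with $\liminf L(v_j,Q_{n_j})\ge L_*$ and $T(v_j,Q_{n_j})\notin\mathcal N$. Lemma 5.2(iv) gives $K(v)=0$, so $v\in\mathcal U_*$. Lemma 5.2(iii) then gives $T(v_j,Q_{n_j})\to Tv=v$, a contradiction.

By Theorem 3.1, choose $k_0$ with $\operatorname{dist}(u_{k_0},\mathcal U_*)<\epsilon$ and $K(u_{k_0})<\delta$. By (5.6), $\hat u_{n,k_0}$ satisfies the hypotheses of (5.7) for large $n$. The likelihood never decreases, so $\hat u_{n,k}\in\mathcal N$ for all $k\ge k_0$.

This gives the two convergence statements, because $\epsilon$ is arbitrary and $\|h_u-g\|_1\le2\operatorname{dist}(u,\mathcal U_*)$. The bound on $\|\hat u_{n,k}\|_\infty$ follows from (F2), using (5.6) for $k<k_0$. If $\mathcal U_*=\{pf\}$, then $\hat u_{n,k_n'}\to pf$ for every choice of $k_n'\ge k_n$. The last assertion then follows from the coupling in the proof of Lemma 5.2. ∎

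**Proof of Theorem 3.3.** Put $\ell=\log f_0$. Choose a compact interval $B\subset I$ on which $\ell''<0$, and an interior point $y_0$ of $B$. Let $f$ be $f_0$ conditioned on $(y_0,\infty)$. The function $g-af_0$ takes negative values if $a>1-p$. If $a<1-p$ it has a jump inside its support. So $(p,f)$ is identifiable, and $v=\Pi g\ne g$.

By (F4) every cell of $v$ contains $y_0$, since $g/v$ would be log-concave on any other cell. Hence there is exactly one cell $G$, and $v=g$ outside $G$. As $p\to0$ we have $v\to f_0$ by (F3). Because $\ell$ is strictly concave on $B$, it follows that $G\subset B$ for small $p$.

Convergence of concave functions to a smooth limit implies locally uniform convergence of their one-sided derivatives. So we can fix $p$ small and $\epsilon>0$ with the following property. Every $u\in\mathcal U$ with $\|u-v\|_1\le\epsilon$ is positive on $B$, and $\psi=\log u-\ell$ satisfies $(\psi')^2<-\ell''$ almost everywhere there. For such $u$, in the sense of distributions on $B$,
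$$(\log h_u)''=(1-w_u)\ell''+w_u(\log u)''+w_u(1-w_u)(\psi')^2\le(1-w_u)\{\ell''+(\psi')^2\}.$$
Thus $\log h_u$ is concave on $G$, and strictly so if $a(u)>0$. Since $\log v$ is affine on $G$, integration by parts gives $\int_G(g-v)\log(v/h_u)\ge0$. Therefore
$$K(u)-K(v)\ge\int v\log(v/h_u),$$
and the right side is positive unless $u=v$. So $v$ is a strict local minimizer of $K$.

Shrink $\epsilon$ so that the closed $\epsilon$-ball about $v$ is compact and $2\epsilon<\|v-g\|_1$. The map $T$ is continuous at its fixed point $v$. Choose $\epsilon'<\epsilon$ so that $T$ sends the open $\epsilon'$-ball into the $\epsilon$-ball. By lower semicontinuity there is $\gamma>0$ with $K\ge K(v)+\gamma$ on $\{\epsilon'\le\|u-v\|_1\le\epsilon\}$.

Since $K$ decreases along the iterates, the open set
$$\{u:\ \|u-v\|_1<\epsilon',\ a(u)>0,\ K(u)<K(v)+\gamma\}$$
is invariant under $T$. On this set $\|h_u-g\|_1\ge\|v-g\|_1-2\epsilon>0$. It contains $p^{(0)}v$ for all $p^{(0)}<1$ close to one, because $K(p^{(0)}v)\le K(v)-\log p^{(0)}$. ∎
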